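# A Tail-Sum Proof of Global and R-Linear Convergence of the Barzilai–Borwein Diagonal Quasi-Newton Method for Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Fan, Tang and Yang proved that their Barzilai–Borwein diagonal quasi-Newton (BB-DQN) method has only Pareto critical accumulation points, and that it converges R-linearly under strong convexity. Their analysis relies on the steepest descent direction, its continuity, and a multiplier attached to the limit point. We give a shorter, self-contained proof of both theorems that uses none of these and needs no merit function. The line search bounds the tail sum of the squared aggregated gradients by the remaining decrease of every objective. Finiteness of this sum gives criticality. One strong convexity inequality then shows that the sum decays geometrically and controls the distance to the limit. The proof requires no additional hypothesis and gives a better convergence factor.

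**Keywords.** Multiobjective optimization; quasi-Newton method; Wolfe line search; tail sum; global convergence; R-linear convergence

## 1. Introduction

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be continuously differentiable. Our subject is the multiobjective problem

$$\min_{x\in\mathbb R^n} f(x)=(f_1(x),\dots,f_m(x))^\top. \tag{MOP}$$

Fliege and Svaiter [5] introduced a descent method for (MOP) that moves along

$$d_{SD}(x)=\operatorname*{argmin}_{d\in\mathbb R^n}\ \max_i \nabla f_i(x)^\top d+\tfrac12\|d\|^2 .$$

Fliege, Vaz and Vicente [6] and Zeng, Dai and Huang [16] proved its linear convergence for strongly convex objectives. Tanabe, Fukuda and Yamashita [14] did the same for the proximal gradient method. These methods use a fixed metric, in which the distance to the limit can be shown to contract at each step. That argument does not apply directly when the metric changes between iterations.

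For quasi-Newton methods with Wolfe steps, R-linear convergence was obtained by Prudente and Souza [13] and by Lapucci and Mansueto [7]. Later, Liu, Fan, Tang and Yang [8] combined the single-matrix direction of Ansary and Panda [1] with the diagonal update of Park et al. [11]. For the resulting BB-DQN method they proved global convergence [8, Theorem 4.3] and R-linear convergence [8, Theorem 4.4]. Their rate comes from the weighted gap

$$\sum_{i=1}^m\lambda_i^*\big(f_i(x_k)-f_i(x^*)\big),$$

where $\lambda^*$ is a multiplier certifying that the limit $x^*$ is critical.

Another approach, taken in [14] and by Wang, Wang and Li [15], measures progress by the merit function

$$u_0(x)=\sup_{z\in\mathbb R^n}\min_i\big(f_i(x)-f_i(z)\big).$$

Chen, Tang and Yang [4, Theorem 4.2] used it for a subspace Barzilai–Borwein method with Wolfe steps. Theirs is the shortest earlier rate proof that we know for a method of this kind.

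Both approaches need auxiliary work of two kinds:

(i) The search direction is compared with the solution of a second subproblem, whose properties must be established separately.

(ii) The objectives are combined into one measure of progress. Separate estimates then relate this measure to the direction and to $\|x_k-x^*\|$.

This leads to the following question:

*Can both convergence theorems be obtained directly from the aggregated gradients that the method already computes?*

We show that they can. Let $g_k=\sum_i\lambda_i^k\nabla f_i(x_k)$ be the aggregated gradient at iteration $k$. For a constant $\eta>0$, the line search gives

$$\eta\sum_{j\ge k}\|g_j\|^2\le f_i(x_k)-f_i(x^*)\qquad\text{for every } i .$$

The left side does not depend on $i$. We may therefore average with the current weights $\lambda^k$, although they change with $k$. The contributions are as follows.

- Theorems 4.3 and 4.4 of [8] each follow from this inequality in a few lines. Only elementary calculus is used.
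- For Hessian bounds $U\le V$, the gap between the convergence factor and $1$ is proportional to $U/V$, compared with $(U/V)^2$ in [8].
- The proof covers the Hessian assumption as it is stated in [8], on a level set that need not be convex.

The individual tools are known. The step size bound is the classical Wolfe–Zoutendijk estimate, extended to vector problems in [9] and also used in [8]. Averaging convexity inequalities with the current multipliers appears in [6]. Bounding a function gap by a squared gradient goes back to Polyak [12]. Recursions for tail sums are a standard way to obtain rates; see, for example, Attouch and Bolte [2]. Our contribution is to combine these tools so that the work in (i) and (ii) becomes unnecessary.

Sect. 2 fixes notation and Sect. 3 describes the search direction. Sect. 4 states the algorithm and proves both theorems. Sect. 5 compares the proof with earlier ones, and Sect. 6 concludes.

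## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\Delta_m=\{\lambda\in\mathbb R^m:\lambda\ge0,\ \sum_i\lambda_i=1\}$. Inequalities between vectors are componentwise, and $\preceq$ is the semidefinite order on symmetric matrices. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_B^2=v^\top Bv$ for $B\succ0$. Put

$$\mathcal D(x,d)=\max_{i\in[m]}\nabla f_i(x)^\top d .$$

**Definition 2.1** ([5]). A point $x^*$ is *Pareto critical* if $\mathcal D(x^*,d)\ge0$ for all $d\in\mathbb R^n$. It is *Pareto optimal* if $f(z)\le f(x^*)$ implies $f(z)=f(x^*)$.

**Definition 2.2.** A sequence $\{x_k\}$ converges *R-linearly* to $x^*$ if $\|x_k-x^*\|=O(\theta^k)$ for some $\theta\in(0,1)$.

We need two facts from calculus. Suppose that $0\prec UI\preceq\nabla^2f_i\preceq VI$ on a convex set $S$. For $x,z\in S$, Taylor's theorem and the mean value inequality give

$$f_i(x)-f_i(z)\le\nabla f_i(x)^\top(x-z)-\frac U2\|x-z\|^2, \tag{1}$$

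$$\|\nabla f_i(x)-\nabla f_i(z)\|\le V\|x-z\|. \tag{2}$$

## 3. Descent Directions for Multiobjective Optimization Problems

Given $x_k$ and $B_k\succ0$, the direction of [1, 8] is computed from a solution $\lambda^k$ of

$$\min_{\lambda\in\Delta_m}\Big\|\sum_{i\in[m]}\lambda_i\nabla f_i(x_k)\Big\|_{B_k^{-1}}^2 \tag{3}$$

by setting

$$g_k=\sum_{i\in[m]}\lambda_i^k\nabla f_i(x_k),\qquad d_k=-B_k^{-1}g_k . \tag{4}$$

By (3), the function $\tau\mapsto\|g_k+\tau(\nabla f_i(x_k)-g_k)\|_{B_k^{-1}}^2$ attains its minimum over $[0,1]$ at $0$. Hence $(\nabla f_i(x_k)-g_k)^\top B_k^{-1}g_k\ge0$ for every $i$, that is,

$$-\mathcal D(x_k,d_k)\ \ge\ g_k^\top B_k^{-1}g_k\ =\ d_k^\top B_kd_k . \tag{5}$$

## 4. BB-DQN: Global and R-Linear Convergence

We first recall the method.

**Algorithm 1** (BB-DQN [8]). Choose $c_0\in(0,1]$, $c_1,c_2,\mu>0$, $0<\sigma_1<\sigma_2<1$, $\varepsilon\ge0$, $x_0\in\mathbb R^n$, $B_0\succ0$, and a positive vector $\alpha_{-1}\in\mathbb R^n$. For $k=0,1,\dots$:

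1. Compute $\lambda^k$ and $d_k$ from (3) and (4). Stop if $\|d_k\|<\varepsilon$ or $d_k=0$.
2. Set $x_{k+1}=x_k+t_kd_k$, where $t_k>0$ satisfies
$$f_i(x_{k+1})\le f_i(x_k)+\sigma_1t_k\mathcal D(x_k,d_k)\quad\text{for all } i\in[m], \tag{6}$$
$$\mathcal D(x_{k+1},d_k)\ge\sigma_2\mathcal D(x_k,d_k). \tag{7}$$
3. Put $s_k=x_{k+1}-x_k$, $y_k=\sum_i\lambda_i^k(\nabla f_i(x_{k+1})-\nabla f_i(x_k))$, and $\omega_k=\min\{c_0,c_1\|d_k\|^{c_2}\}$.
4. Form the intervals
$$W_k=[\omega_k,\omega_k^{-1}],\qquad J_k=\Big[\frac{y_k^\top s_k}{\|s_k\|^2},\frac{\|y_k\|^2}{y_k^\top s_k}\Big],$$
with $J_k=\varnothing$ if $y_k^\top s_k\le0$. Let $T_k=J_k\cap W_k$ if this set is nonempty, and $T_k=W_k$ otherwise.
5. For $j\in[n]$, let $\alpha_{k,j}$ be the point of $T_k$ nearest to $(s_{k,j}y_{k,j}+\mu\alpha_{k-1,j})/(s_{k,j}^2+\mu)$. Set $B_{k+1}=\operatorname{Diag}(\alpha_k)$.

**Remark 1.** We index each matrix by the iteration in which it is used. If $d_k=0$, then $\mathcal D(x_k,d)\ge g_k^\top d=0$ for all $d$, so $x_k$ is Pareto critical. As in [8], the theorems concern an infinite sequence generated by the algorithm. Thus $d_k\ne0$ for all $k$, and by (5) and (6) every objective decreases strictly at every step. In particular, the iterates lie in

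$$\mathcal L=\{x\in\mathbb R^n: f(x)\le f(x_0)\}.$$

The assumptions are those of [8], with the same numbering.

**Assumption 1.** The set $\mathcal L$ is bounded.

**Assumption 2.** Each $\nabla f_i$ is Lipschitz continuous on an open set containing $\mathcal L$. We denote a common Lipschitz constant by $L>0$.

**Assumption 3.** There are constants $0<a\le b$ with $aI\preceq B_k\preceq bI$ for all $k$.

Both theorems rest on the following bound for the tail sums

$$R_k=\sum_{j=k}^\infty\|g_j\|^2 .$$

**Proposition 4.1.** *Let Assumption 3 hold, and suppose that for some $L>0$ and $k_0\ge0$,*

$$\|\nabla f_i(x_{j+1})-\nabla f_i(x_j)\|\le L\|x_{j+1}-x_j\|\qquad(i\in[m],\ j\ge k_0). \tag{8}$$

*Put $\eta=\sigma_1(1-\sigma_2)a/(bL)$. Then every accumulation point $x^*$ of $\{x_k\}$ satisfies*

$$\eta R_k\le f_i(x_k)-f_i(x^*)\qquad(i\in[m],\ k\ge k_0). \tag{9}$$

**Proof.** For $j\ge k_0$, using (5), (7) and (8) in turn, we get

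$$(1-\sigma_2)a\|d_j\|^2\le(\sigma_2-1)\mathcal D(x_j,d_j)\le\mathcal D(x_{j+1},d_j)-\mathcal D(x_j,d_j)\le Lt_j\|d_j\|^2 .$$

Hence $t_j\ge(1-\sigma_2)a/L$. By (6) and (5),

$$f_i(x_j)-f_i(x_{j+1})\ge\frac{\sigma_1t_j}{b}\|g_j\|^2\ge\eta\|g_j\|^2 . \tag{10}$$

Sum over $k\le j<l$ and let $l\to\infty$ along a subsequence with $x_l\to x^*$. ∎

Global convergence follows at once. Assumption 1, which is also imposed in [8], guarantees that accumulation points exist but is not otherwise needed here.

**Theorem 4.2** (cf. [8, Theorem 4.3]). *Under Assumptions 2 and 3, each accumulation point of the sequence $\{x_k\}$ generated by Algorithm 1 is Pareto critical.*

**Proof.** Let $x^*$ be an accumulation point. By (9) with $k_0=0$, we have $R_0<\infty$, so $g_k\to0$. Fix $d\in\mathbb R^n$. A maximum is at least a weighted average, so $\mathcal D(x_k,d)\ge g_k^\top d$. Passing to the limit along a subsequence with $x_k\to x^*$ gives $\mathcal D(x^*,d)\ge0$. ∎

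We turn to the rate of convergence.

**Assumption 4.** There are constants $0<U\le1\le V$ with $UI\preceq\nabla^2f_i(x)\preceq VI$ for all $x\in\mathcal L$ and $i\in[m]$.

**Remark 2.** The set $\mathcal L$ is convex when the objectives are convex, but Assumption 4 alone does not ensure this. For example, take $m=n=1$, $f(x)=-\cos x$ and $x_0=\pi/3$. For this reason the next proof begins by choosing a convex subset of $\mathcal L$.

**Theorem 4.3** (cf. [8, Theorem 4.4]). *Let Assumptions 3 and 4 hold, and let $x^*$ be the limit of the sequence $\{x_k\}$ generated by Algorithm 1. If $\mathcal L$ is convex, it suffices that $x^*$ be an accumulation point. Then $x_k\to x^*$ R-linearly. More precisely, there is an index $k_0$ such that $R_{k_0}<\infty$ and, for $k\ge k_0$,*

$$\|x_k-x^*\|^2\le\frac{4R_{k_0}}{U^2}\,q^{\,k-k_0},\qquad q=1-2\sigma_1(1-\sigma_2)\frac{aU}{bV}. \tag{11}$$

Here $q\in(\tfrac12,1)$, because $0<\sigma_1(1-\sigma_2)<\tfrac14$.

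**Proof.** Choose a convex set $S\subseteq\mathcal L$ that contains $x^*$ and all $x_k$ from some index $k_0$ on. If $\mathcal L$ is convex, take $S=\mathcal L$ and $k_0=0$. Otherwise take a small ball about $x^*$, which lies in $\mathcal L$ because $f(x^*)<f(x_0)$. By (2), Proposition 4.1 applies with $L=V$.

Let $k\ge k_0$ and $r_k=\|x_k-x^*\|$. Averaging (9) and (1) with the weights $\lambda^k$ gives

$$0\le\eta R_k\le\sum_{i\in[m]}\lambda_i^k\big(f_i(x_k)-f_i(x^*)\big)\le\|g_k\|\,r_k-\frac U2r_k^2\le\frac{\|g_k\|^2}{2U}. \tag{12}$$

Thus $\|g_k\|^2\ge2U\eta R_k$ and $r_k\le2\|g_k\|/U$. Consequently,

$$R_{k+1}=R_k-\|g_k\|^2\le(1-2U\eta)R_k=qR_k\qquad\text{and}\qquad r_k^2\le\frac{4R_k}{U^2},$$

which proves (11). ∎

This completes the proof of both theorems of [8]. The next three remarks are supplements and are not used above.

**Remark 3** (existence and optimality of the limit). Let Assumptions 3 and 4 hold with $\mathcal L$ convex. Taking $x=x_0$ in (1) gives $\|z-x_0\|\le2\|\nabla f_1(x_0)\|/U$ for $z\in\mathcal L$. So an accumulation point $x^*$ exists, and Theorem 4.3 applies. Moreover, $x^*$ is Pareto optimal. Indeed, if $f(z)\le f(x^*)$, then $z\in\mathcal L$ and (9) holds with $z$ in place of $x^*$. The same proof gives $x_k\to z$, so $z=x^*$.

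**Remark 4** (Assumption 3 is redundant in Theorem 4.3). The choice of $S$ and $k_0$ did not use Assumption 3. For $k\ge k_0$, (1) and (2) give $y_k^\top s_k\ge U\|s_k\|^2$ and $\|y_k\|\le V\|s_k\|$. As noted in [8, Remark 4], this yields $\varnothing\ne J_k\subseteq[U,V^2/U]$. Hence $J_k\subseteq E:=[U/V^2,V^2/U]$.

Both $E$ and $W_k$ have the form $[w,w^{-1}]$, so one contains the other. If $W_k\subseteq E$, then $T_k\subseteq W_k\subseteq E$. If $E\subseteq W_k$, then $T_k=J_k\subseteq E$. Therefore the eigenvalues of $B_{k+1}$ lie in $E$ for all $k\ge k_0$. The finitely many earlier matrices are positive definite, so Assumption 3 holds. Unlike the argument in [8, Remark 4], this does not require $\omega_k$ to become small.

**Remark 5** (an accumulation point always suffices). Under Assumptions 3 and 4, any accumulation point $x^*$ is the limit, even if $\mathcal L$ is not convex. We adapt the usual capture argument; see [3, 10] for single-objective versions.

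Since $f(x_k)$ decreases to $f(x^*)<f(x_0)$, some closed ball $S$ of radius $\rho>0$ about $x^*$ lies in $\mathcal L$. For $x_k\in S$, (5), (6) and (1) give

$$\frac{\sigma_1t_k}{b}\|g_k\|^2\le\sum_{i\in[m]}\lambda_i^k\big(f_i(x_k)-f_i(x^*)\big)\le\|g_k\|r_k-\frac U2r_k^2 .$$

Since $\|s_k\|\le t_k\|g_k\|/a$, it follows that $r_{k+1}\le Mr_k\le2M\|g_k\|/U$, where $M=1+b/(\sigma_1a)$.

The set $K=\{k:r_k\le\rho/M\}$ is infinite. For $k\in K$, both $x_k$ and $x_{k+1}$ lie in $S$, so (10) holds at $j=k$ with $L=V$. Hence $g_k\to0$ and $r_{k+1}\to0$ along $K$. Thus $k+1\in K$ for all large $k\in K$. So $K$ contains all large integers, and $r_k\to0$.

## 5. Comparison with Existing Proofs

The algorithm is unchanged, so we refer to [8] for numerical results and compare only the proofs. All three arguments in Table 1 use the same type of lower bound on the Wolfe step. They differ in what else they need. The result of [4] concerns a different algorithm and assumes an error bound, which is weaker than strong convexity.

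**Table 1.** Ingredients of the convergence proofs.

| | Liu et al. [8] | Chen et al. [4] | This paper |
|---|---|---|---|
| Direction compared with $d_k$ | $d_{SD}(x_k)$ | Barzilai–Borwein descent direction | none |
| Criticality follows from | continuity of $d_{SD}$ (cited) | a cited lemma on that direction | $\mathcal D(x_k,d)\ge g_k^\top d$ |
| Contracting quantity | $\lambda^*$-weighted gap | $u_0(x_k)$ | $R_k$ |
| Further input for the rate | criticality of $x^*$, multipliers $\lambda^{SD}$ and $\lambda^*$, three Taylor bounds | an error bound for $u_0$ | one Taylor bound |
| Rate obtained for | iterates | merit values | iterates |

With $L=V$, the contraction factor in [8, (28)] is

$$1-\frac{\sigma_1(1-\sigma_2)}{4}\,\frac ab\,\frac{U^2}{V^2}.$$

The gap $1-q$ in (11) is larger than the corresponding gap here by the factor $8V/U$.

## 6. Conclusion and Future Work

Both convergence theorems for BB-DQN follow from the tail bound (9). Its finiteness gives Pareto criticality, and its average with the current multipliers gives the R-linear rate. The two proofs do not use the diagonal update, so they apply to any single-matrix method with Wolfe steps that satisfies Assumption 3.

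Remark 4 removes that assumption from the rate theorem. We have not determined whether it can also be removed from Theorem 4.2 for nonconvex objectives when $\varepsilon=0$.
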